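# Scalability of Zero-Error List-Decoding Rates of Batched Codes for Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unlimited buffers, the ordinary capacity and the zero-error capacity of a line network both equal the min-cut. We study the rate achievable when the destination outputs a list of bounded size that is certain to contain the message, and show that it can be far below the min-cut. The links are discrete memoryless channels with finite alphabets, none of which has an output reachable from all inputs. With feedback, we give a single-letter capacity formula for every such network. Without feedback, we give an exact recursion in terms of a multi-letter function of each link. For identical links without feedback, the gain of list decoding over Shannon's zero-error capacity at least halves with every hop. If in addition the zero-error capacity is $0$, the capacity of $L$ hops is exactly a constant times $h^{-L}$ for all large $L$, where $h$ is the largest number such that any $h$ inputs share an output. In that case, an inner block-length of order $h^L$ is necessary and sufficient for a rate of this order.

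## I. Introduction

A message that crosses many noisy links becomes harder to identify with certainty. In this paper, we ask how much the destination can know for sure about the message, and how this amount scales with the number of hops.

We consider a line network of $L$ discrete memoryless channels (DMCs) with finite alphabets. For two decoding criteria, the answer with unlimited buffers is classical. Decoding and re-encoding at every node achieves the smallest link capacity when a vanishing error probability is allowed. It also achieves the smallest zero-error capacity $C_0$ of a link when no error is allowed.

Losses that grow with $L$ have been studied under constraints on the intermediate nodes [1]–[3]. A *batched code* has an outer code that produces batches and an inner code that recodes each batch separately, using each link $N$ times. For links with $C_0=0$, Yang and Wang [1] showed that the rate decays exponentially in $L$ when $N$ is fixed. They call a channel *canonical* if some output can be produced by every input. Their converse for general channels rests on the fact that $N\log_2|\mathcal X|$ consecutive links with input alphabet $\mathcal X$ form a canonical channel, whatever the recoding.

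Over a canonical channel, the receiver may be unable to rule out even one message. A noncanonical channel is very different, even when $C_0=0$. Elias [5] showed that its receiver can always output a list of bounded size containing the message, at any rate below a positive number $R_\infty$. This is the number in Shannon's formula for the zero-error capacity with feedback [4], and feedback does not increase it.

The number of hops in the argument of [1] grows with $N$, so that argument imposes no limit when $N$ is unrestricted. This suggests our question: *what is the zero-error list-decoding capacity of a line network of noncanonical links?* In particular, can long batches achieve the min-cut $R_\infty$? The closest earlier work is by Wullschleger [6]. He defined the *ambiguity* $h$ of a channel, which is its smallest useful list size, and computed it for networks; along a line, ambiguities multiply. That work concerns feasibility, and we know of no earlier result on the rate.

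We determine the capacity with feedback in single-letter form, and the capacity without feedback as a composition of multi-letter functions, one per link. Table I shows the consequences for identical links. When $C_0=0$, the rate decays exponentially in $L$ for all batch sizes, block-lengths and buffer sizes, even with feedback. Unlike on a single link, feedback can increase the capacity, and by an unbounded factor already on two hops.

**TABLE I.** Zero-error list-decoding capacity of $L$ identical noncanonical links. The constant $c>0$ depends only on the channel. The last two rows use the channels of Section IV-C.

| link | without feedback | with feedback |
|---|---|---|
| $0<C_0<R_\infty$ | $C_0+e^{-\Theta(L)}$ | $R_\infty$ |
| $C_0=0$ | $c\,h^{-(L-1)}$ for large $L$ | $R_\infty h^{-(L-1)}$ |
| $3/2$ channel | $2^{-(L-1)}\ln\frac32$ | $2^{-(L-1)}\ln\frac32$ |
| $q/(q-1)$ channel, $L$ fixed, $q\to\infty$ | $\Theta(q^{-L}(\ln q)^{-(L-1)})$ | $\Theta(q^{-L})$ |

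The main idea is that an intermediate node cannot discard any message that it has not ruled out. If the first link can confuse any $h$ of $m$ messages, the second link must in effect carry one of $m^h$ messages. Our converses and codes both count the lists that a node may have to forward.

After describing the model, we first treat networks with feedback, where this count is simplest (Section III). We then turn to networks without feedback (Section IV).

## II. Line Networks and Batched Codes

### A. General Description

The network has nodes $v_0,\dots,v_L$. Link $\ell$ goes from $v_{\ell-1}$ to $v_\ell$ and is a DMC $Q_\ell$ with finite input and output alphabets $\mathcal X_\ell$ and $\mathcal Y_\ell$.

An inner code of block-length $N$ maps each of $m$ messages, the possible values of a batch, to a word in $\mathcal X_1^N$. Different messages may have the same word. Each intermediate node $v_\ell$ applies a recoding function $\mathcal Y_\ell^N\to\mathcal X_{\ell+1}^N$. We do not restrict the buffer size. Since an entire transmission can be treated as one batch, this covers all codes without feedback.

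The *list* of $\mathbf y\in\mathcal Y_\ell^N$ is the set of messages under which $v_\ell$ receives $\mathbf y$ with positive probability. The code is an $(N,m,k)$ *code* if every list at $v_L$ has at most $k$ elements. Random recoding does not help, because fixing the random choices can only shrink the lists.

Running an $(N,m,k)$ code and an $(N',m',k')$ code on two separate batches gives their *product*, an $(N+N',mm',kk')$ code.

### B. List-Decoding Capacity

Define
$$
Z(Q_1,\dots,Q_L)=\sup\frac1N\ln\frac mk, \tag{1}
$$
where the supremum is over all $(N,m,k)$ codes. No larger rate is possible with lists of subexponential size. Conversely, an outer code attains every smaller rate with bounded lists, by the random coding argument of Elias [5].

**Proposition 1.** *Let $0<R<Z(Q_1,\dots,Q_L)$. There is a $k$ such that an $(N,\lceil e^{NR}\rceil,k)$ code exists for all large $N$.*

*Proof.* Take an $(N_0,m_0,k_0)$ code with $\ln(m_0/k_0)>N_0R$ and use it on $n=\lfloor N/N_0\rfloor$ batches. Assign to each of $m=\lceil e^{NR}\rceil$ messages an independent uniform $n$-tuple of batches.

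A given message lies in the list of a given output with probability at most $(k_0/m_0)^n$. For some $\delta>0$ and all large $N$, we have $m(k_0/m_0)^n\le e^{-\delta N}$. Hence some list has more than $k$ elements with probability at most $|\mathcal Y_L|^Ne^{-\delta N(k+1)}$. This is less than $1$ if $\delta(k+1)>\ln|\mathcal Y_L|$. ∎

### C. Parameters of a Single Link

For a channel $Q:\mathcal X\to\mathcal Y$, let $S_y=\{x:Q(y|x)>0\}$. Inputs, not necessarily distinct, are *confusable* if they all lie in one $S_y$. Words are confusable exactly when they are confusable in every coordinate.

The channel is canonical if $S_y=\mathcal X$ for some $y$. One canonical link forces $k\ge m$, so **all links are assumed noncanonical** from now on. We use three parameters.

1. The *ambiguity* $h(Q)$ is the largest $h$ such that any $h$ inputs are confusable. It is finite, and $h\ge2$ if and only if $C_0(Q)=0$.

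2. Let $\psi(Q)=\min_P\max_yP(S_y)$, where $P$ ranges over input distributions, and let $R_\infty(Q)=-\ln\psi(Q)>0$.

3. The zero-error capacity with list size $j$ is
$$D_j(Q)=\limsup_{N\to\infty}\frac1N\ln\max\{m:\ Q\text{ has an }(N,m,j)\text{ code}\}.$$
Thus $D_1=C_0$, and $D_j=0$ for $j<h$.

The linear program defining $\psi$ has a rational minimizer $P$. Assigning messages to inputs in the proportions $P$ gives a $(1,m,k)$ code with $k/m=\psi$. Together with Lemma 2 below, this recovers Elias's formula $Z(Q)=R_\infty(Q)$.

## III. Line Networks with Feedback

We first allow feedback. The links are used in any fixed order, $N$ times each. A symbol sent on link $\ell$ may depend on the earlier outputs of link $\ell-1$, or on the message if $\ell=1$. It may also depend on the earlier outputs of all the links $\ell,\dots,L$. Lists are defined as before, and $Z^{\rm fb}$ denotes the supremum (1) over these codes.

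Write $h_\ell=h(Q_\ell)$, $H_\ell=h_1\cdots h_\ell$ and $H_0=1$. Our converse merges tuples of messages along a tree and counts them. A similar count was used by Függer, Nowak and Winkler [7] for products of nonsplit graphs. We combine it with Shannon's adversary argument [4].

**Lemma 2.** *Every $(N,m,k)$ code, with or without feedback, satisfies $k\ge\min\{m,H_L\}$ and*
$$
\ln\frac mk\le\frac{NR_\infty(Q_\ell)}{H_{\ell-1}},\qquad \ell=1,\dots,L. \tag{2}
$$

*Proof.* Fix $\ell$ and put $H=H_{\ell-1}$. Take a tree with levels $0,\dots,\ell-1$, whose root is at level $\ell-1$ and in which each vertex at level $j\ge1$ has $h_j$ children. It has $H$ leaves. Place a copy of $v_j$ at each vertex of level $j$, and attach single copies of $v_\ell,\dots,v_L$ after the root.

Given an $H$-tuple of messages, hand one message to each leaf and run the code as follows.

- When a link $j<\ell$ is used, the $h_j$ children of each vertex at level $j$ propose inputs. These inputs are confusable, and a fixed rule selects a common output. The vertex receives this output, and its descendants get it as feedback.
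- When link $\ell$ is used, the root proposes an input. An output specified below is delivered to $v_\ell$ and fed back to the whole tree.
- When a link $j>\ell$ is used, a fixed rule selects an output that is possible under the input. It is delivered to $v_j$ and fed back upstream.

Run this simulation for all $m^H$ tuples at once, with the same outputs on link $\ell$. Call a tuple *alive* if each of these outputs so far was possible under the input that its root proposed. At each use of link $\ell$, let $P$ be the empirical distribution of the inputs proposed by the alive tuples, and choose an output $y$ with $P(S_y)\ge\psi(Q_\ell)$. At the end, at least $\psi(Q_\ell)^Nm^H$ tuples are alive.

The nodes $v_\ell,\dots,v_L$ see only the outputs of links $\ell,\dots,L$. They therefore behave identically for all tuples, and the destination receives one fixed sequence $\mathbf y$. For an alive tuple, the copies on the path from any leaf to $v_L$ form an execution of the code that has positive probability. So every entry of the tuple lies in the list of $\mathbf y$. It follows that
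$$k^H\ge\psi(Q_\ell)^Nm^H,$$
which is (2).

Finally, use the tree with levels $0,\dots,L$ and apply the first rule on every link. This puts any $H_L$ messages in a common list. ∎

For achievability we need the feedback scheme of Shannon [4], in its list form [5].

**Lemma 3.** *Let $0<R<R_\infty(Q)$. For all large $N$ and every $m\le e^{NR}$, the single link $Q$ with feedback has an $(N,m,h(Q))$ code.*

*Proof.* Both ends know which messages remain possible; suppose there are $s$ of them. Let $P$ attain $\psi$, and assign at most $sP(x)+1$ of these messages to each input $x$. After this channel use, at most $\psi s+|\mathcal X|$ remain. After $\lceil NR/R_\infty\rceil$ uses, at most $1+|\mathcal X|/(1-\psi)$ remain.

While more than $h$ remain, assign $h+1$ of them to $h+1$ inputs that are not confusable. Each such use removes a message, so a bounded number of further uses suffices. ∎

**Theorem 4.** *For a line network of noncanonical DMCs with finite alphabets,*
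$$
Z^{\rm fb}(Q_1,\dots,Q_L)=\min_{1\le\ell\le L}\frac{R_\infty(Q_\ell)}{h_1h_2\cdots h_{\ell-1}}. \tag{3}
$$
*Every smaller rate is achievable with list size $H_L$, using only feedback from each link to its own transmitter. No smaller list size supports a positive rate.*

*Proof.* Both converse statements are in Lemma 2. Let $R$ be below the right side of (3), and let $m=\lfloor e^{NR}\rfloor$.

Suppose $v_{\ell-1}$ holds a set of at most $H_{\ell-1}$ messages that contains the true one. There are at most $m^{H_{\ell-1}}$ nonempty sets of this size, and $H_{\ell-1}R<R_\infty(Q_\ell)$. By Lemma 3, $v_{\ell-1}$ can send its set so that $v_\ell$ is left with at most $h_\ell$ candidate sets. Node $v_\ell$ keeps their union, which has at most $H_\ell$ elements. ∎

## IV. Line Networks without Feedback

Without feedback, a link used at a high rate may produce lists longer than its ambiguity, and these cost more to forward. We first describe this trade-off exactly and then evaluate it.

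### A. General Channels

Call a code of length $N$ for the single link $Q$ *$(k,\rho)$-coverable* if there is a family of at most $e^{N\rho}$ sets, each of at most $k$ messages, such that every list is contained in one of them. For $\rho\ge0$, let $\gamma_Q(\rho)$ be the supremum of $\frac1N\ln(m/k)$ over all $N$, $m$, $k$ and all such codes with $m$ messages.

The function $\gamma_Q$ is nondecreasing and equals $R_\infty(Q)$ for $\rho\ge\ln|\mathcal Y|$. The family covers all messages, so $0\le\gamma_Q(\rho)\le\rho$. Products of codes give the concavity inequality for rational weights, and monotonicity extends it to all weights. Hence $\gamma_Q$ is concave and continuous on $[0,\infty)$.

For a distribution $P$ on $\mathcal X^N$, define
$$
E_j(P)=-\frac1N\ln\Pr\{j\text{ independent words drawn from }P\text{ are confusable}\}.
$$

**Lemma 5.** *For every $\rho\ge0$,*
$$
\gamma_Q(\rho)=\sup_{N,P}\ \inf_{j\ge1}\ \frac{\rho+E_j(P)}{j}. \tag{4}
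$$

*Proof.* Given a $(k,\rho)$-coverable code, let $P$ be the distribution of the word of a uniform message. Messages with confusable words lie in one covering set. So for every $j$,
$$e^{-NE_j(P)}\le e^{N\rho}(k/m)^j.$$
This proves "$\le$".

Conversely, fix $N$ and $P$, and let $R>0$ be below the infimum. With $a=\max_{\mathbf y}P(S_{\mathbf y})$, we have
$$a^j\le e^{-NE_j(P)}\le|\mathcal Y|^Na^j.$$
Thus $E_j(P)/j$ converges, and its limit exceeds $R$. Choose $k$ with $E_{k+1}(P)>(k+1)R$.

Draw $\lfloor e^{nNR}\rfloor$ words independently from $P^{\otimes n}$. The expected number of $j$-sets of messages with confusable words is at most $e^{nN(jR-E_j(P))}$. As $n\to\infty$, this is $o(1)$ for $j=k+1$ and $o(e^{nN\rho})$ for each $j\le k$. So for large $n$, some realization has no confusable $(k+1)$-set and at most $e^{nN\rho}$ nonempty confusable sets. That code is $(k,\rho)$-coverable, and hence $\gamma_Q(\rho)\ge R$. ∎

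The next lemma shows that the rest of the network matters to the first link only through its capacity.

**Lemma 6.** *For $L\ge2$, let $Z'=Z(Q_2,\dots,Q_L)$. Then $Z(Q_1,\dots,Q_L)=\gamma_{Q_1}(Z')$.*

*Proof.* For "$\ge$" we may assume $Z'>0$. Take $0<\rho<Z'$ and a $(k,\rho)$-coverable code of length $N$ with $m$ messages. Use its $n$-fold product on link 1. Node $v_1$ picks a product of covering sets that contains its list, which is one of at most $e^{nN\rho}$ choices.

By Proposition 1, the remaining links can carry this choice with a list size $k'$ independent of $n$. The result is an $(nN,m^n,k'k^n)$ code. Letting $n\to\infty$ gives $Z\ge\gamma_{Q_1}(\rho)$. Now let $\rho\uparrow Z'$.

For "$\le$", take an $(N,m,k)$ code for the whole network. For any nonempty $B\subseteq\mathcal Y_1^N$, regard $v_1$ as a source with message set $B$. By the definition of $Z'$, some destination output is reachable from at least $|B|e^{-NZ'}$ elements of $B$. Choose such outputs greedily, as in [9], with $B$ the set of sequences not yet covered. After at most
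$$1+Ne^{NZ'}\ln|\mathcal Y_1|$$
choices, every $\mathbf y_1\in\mathcal Y_1^N$ can reach a chosen output.

If $\mathbf y_1$ can reach $\mathbf y_L$, then the list of $\mathbf y_1$ is contained in the list of $\mathbf y_L$. So the lists of the chosen outputs form a covering family for the code on link 1. Applying this to high powers of the given code yields $\frac1N\ln(m/k)\le\gamma_{Q_1}(Z'+\epsilon)$ for every $\epsilon>0$. Continuity completes the proof. ∎

Induction on $L$ gives the following theorem.

**Theorem 7.** *For a line network of noncanonical DMCs with finite alphabets and no feedback,*
$$
Z(Q_1,\dots,Q_L)=\gamma_{Q_1}\circ\gamma_{Q_2}\circ\cdots\circ\gamma_{Q_{L-1}}\big(R_\infty(Q_L)\big),
$$
*where each $\gamma_{Q_\ell}$ is given by (4).*

### B. Identical Channels

Formula (4) is multi-letter, but it can be bounded closely by the fixed-list capacities of the link.

**Lemma 8.** *For every $j\ge1$ and $\rho\ge0$,*
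$$
\min\Big\{D_j,\frac\rho j\Big\}\le\gamma_Q(\rho)\le\frac{\rho+jD_j}{j+1}. \tag{5}
$$
*Moreover, $D_{h(Q)}>0$.*

*Proof.* An $(N,m,j)$ code has at most $m^j$ distinct nonempty lists. After discarding messages so that $m\le e^{N\rho/j}$, it is $(j,\rho)$-coverable. This gives the lower bound.

For the upper bound we use the deletion argument from perfect hashing [5], [8]. Fix $P$ on $\mathcal X^N$, write $E=E_{j+1}(P)$, and draw $T=\lfloor e^{nNE/j}\rfloor$ words from $P^{\otimes n}$. The expected number of confusable $(j+1)$-sets is at most $\frac12T^{j+1}e^{-nNE}\le T/2$. Deleting one word from each such set shows that for every $n$ there is an $(nN,m,j)$ code with
$$
m\ge\tfrac12\lfloor e^{nNE/j}\rfloor. \tag{6}
$$
Hence $E_{j+1}(P)\le jD_j$, and (4) gives the upper bound.

For $j=h$, $N=1$ and uniform $P$, we have $E>0$, so $D_h>0$. ∎

In particular, if $\rho>0$ and $j$ is the smallest positive integer with $jD_j\ge\rho$, then $\rho/j\le\gamma_Q(\rho)\le2\rho/j$.

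Write $Z_L$ and $Z_L^{\rm fb}$ for the capacities of $L$ copies of $Q$.

**Theorem 9.** *For a line network of $L$ copies of a noncanonical DMC $Q$ with finite alphabets and no feedback, the following hold.*

1. *When $R_\infty=C_0$, we have $Z_L=C_0$.*

2. *When $R_\infty>C_0$,*
$$
\left(\frac{R_\infty-C_0}{\ln|\mathcal Y|-C_0}\right)^{L-1}\le\frac{Z_L-C_0}{R_\infty-C_0}\le\frac1{2^{L-1}}.
$$

3. *When $C_0=0$, there is a constant $c\in[D_h,R_\infty]$ such that $Z_L=c\,h^{-(L-1)}$ for all $L$ with $h^L\ge R_\infty/D_h$.*

*Proof.* By Theorem 7, $Z_1=R_\infty$ and $Z_{L+1}=\gamma_Q(Z_L)$. Taking $j=1$ in (5) gives
$$\gamma_Q(C_0)=C_0,\qquad \gamma_Q(\rho)-C_0\le\tfrac12(\rho-C_0).$$
On $[C_0,\ln|\mathcal Y|]$, the concave function $\gamma_Q$ lies above the chord from $(C_0,C_0)$ to $(\ln|\mathcal Y|,R_\infty)$. All the $Z_L$ lie in this interval, so 1) and 2) follow by induction.

If $C_0=0$, then $h\ge2$. Taking $j=h-1$ and $j=h$ in (5) gives $\gamma_Q(\rho)\le\rho/h$, with equality for $\rho\le hD_h$. Since $Z_1\ge D_h$ and $\gamma_Q$ is nondecreasing,
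$$D_h\le h^{L-1}Z_L\le R_\infty.$$
Once $h^L\ge R_\infty/D_h$, we have $Z_L\le hD_h$, and therefore $Z_{L+1}=Z_L/h$. ∎

For example, the pentagon channel has $h=1$, $R_\infty=\ln\frac52$ and $C_0=\ln\sqrt5$ [4], [10]. With feedback, every length supports the rate $\ln\frac52$. Without feedback, $Z_L<\ln\frac52$ already for $L=2$, and $Z_L$ decreases to $\ln\sqrt5$ without reaching it.

### C. List Channels

For $2\le h<q$, the *$q/h$ channel* has $q$ inputs and outputs a uniformly chosen $h$-set of inputs that contains the true one. Its ambiguity is $h$, and $R_\infty=\ln(q/h)$.

We use one result of Bhandari and Radhakrishnan [11]: for each fixed $0<\epsilon<1/6$, the $q/(q-1)$ channel satisfies
$$
D_j\le\exp\big(-\Omega(q^{1-6\epsilon})\big)\quad\text{for }j=\lfloor\epsilon q\ln q\rfloor,\text{ as }q\to\infty. \tag{7}
$$

**Theorem 10.** *For a line network of $L$ copies of the $q/h$ channel, the following hold.*

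1. *When $h=2$, or $(q,h)=(4,3)$, or $q\ge2h(h+1)$, we have for every $L$*
$$
Z_L=Z_L^{\rm fb}=\frac{\ln(q/h)}{h^{L-1}}.
$$

2. *When $h=q-1$, $L$ is fixed and $q\to\infty$,*
$$Z_L=\Theta\big(q^{-L}(\ln q)^{-(L-1)}\big),\qquad Z_L^{\rm fb}=\Theta(q^{-L}).$$

*Proof.* 1) By Theorems 4 and 7 and concavity, it suffices to show that $\gamma_Q(R_\infty)\ge R_\infty/h$. Use (4) with $N=1$ and uniform $P$. Let $p_j$ be the probability that $j$ independent uniform inputs take at most $h$ values. The terms with $j\le h$ are at least $R_\infty/h$, so we need
$$
p_j\le(h/q)^{(j-h)/h}\qquad\text{for all }j>h. \tag{8}
$$

Suppose $h=2$. Then $p_3=(3q-2)/q^2$, and $(3q-2)^2\le2q^3$ for $q\ge3$. For $j\ge4$,
$$
p_j\le\binom q2\Big(\frac2q\Big)^j=\frac{2(q-1)}q\Big(\frac2q\Big)^{j-2}\le\Big(\frac2q\Big)^{j-3}\le\Big(\frac2q\Big)^{(j-2)/2}.
$$

Suppose $(q,h)=(4,3)$. Then $p_4=29/32$ and $p_5=49/64$, so $p_4^3<3/4$ and $p_5^3<9/16$. For $j\ge6$, (8) follows from $p_j\le4(3/4)^j$ and $4<(4/3)^5$.

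Suppose $h\ge3$ and $q\ge2h(h+1)$. If the $j$ inputs take at most $h$ values, then some $h$ positions contain all of these values. Hence
$$p_j\le\binom jh\Big(\frac hq\Big)^{j-h}\le\Big(\frac{(h+1)h}q\Big)^{j-h}.$$
Since $2^{h-1}\ge h+1$, we have $(q/h)^{1-1/h}\ge h+1$, and (8) follows.

2) Here $|\mathcal Y|=q$ and $R_\infty=\Theta(1/q)$. Theorem 4 gives $Z_L^{\rm fb}$, and part 2) of Theorem 9 gives the lower bound on $Z_L$. Iterating the upper bound in (5) gives
$$Z_L\le D_j+R_\infty(j+1)^{-(L-1)}.$$
Now apply (7) with $\epsilon=1/12$. ∎

The case $h=2$ shows that the factor $1/2$ in Theorem 9 cannot be improved.

### D. Inner Block-Length

Last, we determine how long a batch must be. Let $Z_{L,N}$ be the supremum (1) for $L$ copies of $Q$ with $N$ fixed.

For a given code, let $W_\ell$ be the channel from the message to the sequence received by $v_\ell$. Put $\chi_\ell=1-\psi(W_\ell)$, where $\psi$ is defined as in Section II-C even if $W_\ell$ is canonical.

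**Lemma 11.** *We have $\chi_\ell\le NR_\infty h^{-(\ell-1)}$ and $\chi_{\ell+1}\le\chi_\ell^{\,h}$.*

*Proof.* Repeat the messages in the proportions of a rational minimizer for $\psi(W_\ell)$, and apply Lemma 2 to the first $\ell$ links. This gives
$$\chi_\ell\le-\ln\psi(W_\ell)\le NR_\infty h^{-(\ell-1)}.$$

By the minimax theorem, $\chi_\ell$ is the least $\chi$ for which there is a random sequence in $\mathcal Y^N$ whose list at $v_\ell$ omits each message with probability at most $\chi$. Draw $h$ such sequences independently. The $h$ words that $v_\ell$ sends for them have a common output, and its list contains all $h$ lists. This list omits each message with probability at most $\chi_\ell^{\,h}$. ∎

**Theorem 12.** *For a line network without feedback of $L$ copies of a noncanonical DMC $Q$ with finite alphabets and $C_0=0$, there are positive constants $a,b,b'$, depending only on $Q$, with the following properties.*

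1. *When $N\ge ah^L$, we have $Z_{L,N}=\Theta(h^{-L})$.*

2. *When $N\le bh^L$, we have $Z_{L,N}\le\frac2N\exp(-bh^L/N)$.*

3. *When $N^2\le b'h^L$, the channel $W_L$ is canonical for every code, so $Z_{L,N}=0$.*

*Proof.* 1) Take $m=2h^L$ messages. By (6), for a suitable integer $a$ the link has a code of length $ah^L$ and list size $h$ with $2^m$ words. Each node uses it to send its current set of candidate messages, and the next node keeps the union of the at most $h$ decoded sets. This is an $(ah^L,2h^L,h^L)$ code. Its products give $Z_{L,N}\ge(\ln2)/(2ah^L)$ for all $N\ge ah^L$. The upper bound is (2).

2) Put $A=\max\{1,eR_\infty\}$ and $b=1/(h^2A)$. Let $\ell$ be the smallest positive integer with $h^{\ell-1}\ge AN$. Then $h^\ell<N/b\le h^L$. Lemma 11 gives $\chi_\ell\le1/e$, and hence
$$\chi_L\le\exp(-h^{L-\ell})\le\exp(-bh^L/N).$$
The uniform distribution on messages shows that $k/m\ge1-\chi_L$. Since $\chi_L\le1/e$, this gives $\ln(m/k)\le2\chi_L$.

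3) With $b'=b/(1+\ln|\mathcal X|)$, the bound on $\chi_L$ gives $\chi_L<|\mathcal X|^{-N}$. Messages with the same source word belong to the same lists. A union bound over the source words therefore gives an output whose list omits no message. ∎

Thus a rate of order $h^{-L}$ requires $N=\Omega(h^L)$. By contrast, $N=O(\ln L)$ suffices for a constant rate when a vanishing error probability is allowed [2].

Part 3) replaces the $N\log_2|\mathcal X|$ hops used in [1] by $2\log_hN+O(1)$. For $h=2$, it is the counterpart of the $O(\log\log n)$ bound of [7] for nonsplit graphs on $n$ vertices.

## V. Concluding Remarks

We characterized the zero-error list-decoding capacity of line networks of noncanonical DMCs with finite alphabets. With feedback, it is a min-cut in which each link is divided by the ambiguities of the links before it. Without feedback, it is given by Theorem 7, and for identical links it converges to Shannon's zero-error capacity at least exponentially fast.

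Our formula without feedback is not single-letter in general. By Theorem 9, a method for computing $Z_L$ for all channels and lengths would also approximate the Shannon capacity of every graph.

Two more specific questions remain open. When $C_0>0$, we have only bounded the base of the exponential decay of $Z_L-C_0$; for the pentagon it lies between $0.138$ and $1/2$. When $C_0=0$, Theorem 12 places the number of hops that makes every inner code canonical between $\log_hN-O(1)$ and $2\log_hN+O(1)$, and we do not know the correct constant.
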